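\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\title{Increasing Returns in Dictionary-based Low-Rank Approximations\\ and the Price of Deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dictionary-based Low-Rank Approximation (DLRA) fits a matrix with $r$ rank-one terms whose left factors each use $k$ atoms of a known dictionary. Without sparsity, $r$ terms never explain more than $r$ times the energy of the best single term. This work asks what remains of that rule for DLRA with an orthogonal dictionary. We prove that for every $k\geq 2$ the worst-case excess factor is exactly $k/2$. The extremal data come from regular graphs whose edges are pairwise nearly orthogonal. If the normalized mixing matrix has smallest singular value at least $\sigma$, the exact factor is $(1+\sigma)/(2\sigma)$. An explicit tensor power shows that the factor can also be polynomial in the size of the data. As a consequence, deflation with exact rank-one steps has worst-case approximation ratio $(2+o(1))/k$, and exchanging a bounded number of components does not help. Imposing orthogonal or disjointly supported components costs a factor between $k/2$ and $k/2+2$. With the identity as dictionary, these are statements about sparse PCA with several components.
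\end{abstract}

\section{Introduction}

Unconstrained low-rank approximations have diminishing returns: each new component explains at most as much energy as the previous one. Scree plots and deflation both rely on this fact, and both are routinely carried over to constrained models. This work examines the constrained model introduced by \citet{Cohen2021}, in its matrix form.

\begin{definition}[Dictionary-based Low-Rank Approximation]
Let $Y\in\R^{n\times m}$ be a data matrix and $D\in\R^{n\times d}$ a dictionary. A DLRA of rank $r$ and sparsity $k$ is a product $DXB^T$, where the code matrix $X\in\R^{d\times r}$ has $k$-sparse columns and $B\in\R^{m\times r}$ is the mixing matrix. The energy it explains is $\|Y\|_F^2-\|Y-DXB^T\|_F^2$. The supremum of this quantity over $X$ and $B$ is denoted $\E_{k,r}(Y)$.
\end{definition}

Cohen also asks that $B$ have full column rank, which does not change the supremum when $m\geq r$. We study the following ratio.

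\begin{definition}[Gain]
When $\E_{k,1}(Y)>0$, the gain of $Y$ is
\begin{equation}
\gamma_{k,r}(Y)=\frac{\E_{k,r}(Y)}{r\,\E_{k,1}(Y)}.
\end{equation}
\end{definition}

A gain above one means that the \emph{average} component of a joint fit is worth more than the \emph{best} component fitted alone. Our question is how large the gain can be when the dictionary is orthogonal.

\subsection{Motivations}

\citet{Cohen2021} calls Mixed Sparse Coding (MSC) the estimation of $X$ for a fixed $B$. He observes that with an orthogonal dictionary, hard thresholding solves MSC at rank one, and that the argument breaks at higher rank because $B$ couples the columns. The gain measures how much this coupling can matter. It governs two common practices.
\begin{itemize}
\item \underline{Updating one component at a time.} Deflation does this, as does Cohen's Hierarchical OMP for MSC. If the gain is large, the data contain structure that no rank-one fit detects.
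\item \underline{Constraining the components.} Codes are often required to be orthogonal or to have disjoint supports. Such codes explain at most $r\,\E_{k,1}(Y)$, so the gain bounds the price of the constraint from below.
\end{itemize}
One might expect a small constant as the answer. With an orthogonal dictionary, the gain is at most one both for $k=1$ and for $k=d$, and coherence between atoms plays no role.

\subsection{Contributions}

The first contribution is the answer. For every $k\geq2$, over all orthogonal dictionaries, ranks and data,
\begin{equation}\label{eq:main}
\sup \gamma_{k,r}(Y)=\frac k2 .
\end{equation}
A bound of $k$ is immediate, so the main point is that the gain can be nearly that large. We construct matrices that have an exact DLRA of rank $r$ and $rk/2$ rows of unit norm, although no $k$-sparse rank-one term explains noticeably more than a single row.

The second contribution is the dependence on the two other parameters. If $B$ is a least-squares factor whose normalized columns have smallest singular value at least $\sigma$, the best constant is $(1+\sigma)/(2\sigma)$. In terms of the rank, the gain is at most $(r+1)/2$, which is sharp for $r=2$. It reaches $r^{0.076-o(1)}$ on matrices with at most $r^{1.6}$ rows.

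The third contribution concerns algorithms. Deflation always explains a fraction $(1+\sqrt{k/2})^{-2}$ of the optimum, and it cannot guarantee more than $2/k$. The price of orthogonality is determined up to an additive constant of two.

\subsection{Structure}

Section~\ref{sec:background} reviews related work. Section~\ref{sec:gain} gives the upper bounds on the gain and then the constructions. Section~\ref{sec:algo} derives the algorithmic consequences. The proofs are in the appendix.

\subsection{Notations}

Column $i$ of $X$ is $X_i$, the rows of $Y$ indexed by $S$ form $Y_{S\cdot}$, and $C_{SS}$ is a principal submatrix of $C$. A vector is $k$-sparse if its support $\Supp(x)$ has at most $k$ elements. The canonical basis vectors are $e_a$, and $\R^S$ is the span of those with $a\in S$. The orthogonal projector onto a subspace $V$ is $P_V$, and $P_A$ projects onto the column space of a matrix $A$. We write $\sigma(B)$ for the smallest singular value of $B$ after scaling its columns to unit norm. The Kronecker product is $\otimes$ and the semidefinite order is $\preceq$. A dictionary is orthogonal if $D^TD=I$.

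\section{Background}\label{sec:background}

\subsection{DLRA with an orthogonal dictionary}

Optimizing over $B$ gives $\E_{k,r}(Y)=\sup_X\|P_{DX}Y\|_F^2$. If $D$ is orthogonal, then $\|P_{DX}Y\|_F=\|P_XD^TY\|_F$. We therefore take $D=I$ unless stated otherwise. With $C=YY^T$,
\begin{equation}\label{eq:trace}
\E_{k,r}(Y)=\sup_X\,\tr(P_XC),\qquad \E_{k,1}(Y)=\max_{|S|\leq k}\lambda_{\max}(C_{SS}).
\end{equation}

A large gain requires cancellations. For any dictionary, the energy explained by rank-one terms $T_i=DX_iB_i^T$ is
\begin{equation}\label{eq:cross}
\sum_i\big(2\langle Y,T_i\rangle-\|T_i\|_F^2\big)-\sum_{i\neq j}\langle T_i,T_j\rangle\;\leq\; r\,\E_{k,1}(Y)-\sum_{i\neq j}\langle T_i,T_j\rangle .
\end{equation}
Hence models with orthogonal terms or with nonnegative terms explain at most $r\,\E_{k,1}(Y)$.

\subsection{Sparse PCA with several components}

The quantity $\tr(P_XC)$ is the explained variance that \citet{ShenHuang} use for non-orthogonal loadings, and \citet{Mackey} designs deflation schemes around its increments. Deflation is known to be suboptimal. The closest result to ours is due to \citet{Asteris}, who give a $4\times4$ example where it loses a factor of almost two. Their supports must be disjoint, and the loss arises because the first component uses up coordinates. \citet{Kumar} give an obstruction to using deflation for the recovery of a sparse eigenspace. The guarantees of \citet{Magdon} for iterative sparse encoders are relative to unconstrained PCA. Joint optimization under orthogonality constraints is studied by \citet{CoryWright} and \citet{DelPia}. We are not aware of earlier work that determines the order of growth in $k$ of the gain, of the loss of deflation, or of the price of orthogonality.

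\subsection{Ideas closely related to this work}

For $k=1$ and a coherent dictionary, a large gain is the familiar effect of suppressor variables. \citet{DasKempe} control it through the submodularity ratio, which they bound by a smallest sparse eigenvalue of the Gram matrix of the candidates. That bound is void here, because the candidates are all the $k$-sparse vectors and two of them can be arbitrarily close. Other differences between sparse factorizations and the SVD are listed by \citet{Richard}. Diverging terms that cancel are well known for tensors \citep{deSilvaLim} and for sparse factorizations with fixed supports \citep{Le}.

Our constructions borrow two ideas. The first is that the $\mathbb{Z}/2$-homology cover of a graph of large girth sits inside a hypercube, which was exploited in metric geometry by \citet{AGS} and \citet{Ostrovskii}. We equip this cover with an exponential kernel of the kind used by \citet{Haagerup}. The second is that cancellations let Kronecker powers have unexpectedly sparse decompositions, as in work on matrix rigidity \citep{AlmanWilliams,Alman}.

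\section{The gain of Dictionary-based Low-Rank Approximations}\label{sec:gain}

\subsection{Upper bounds}

\subsubsection{Sparsity and rank limit the gain}

A code matrix has at most $rk$ nonzero rows, which gives $\gamma_{k,r}\leq k$. This bound can be halved, even if the single component is only allowed two atoms.

\begin{proposition}\label{prop:upper}
Let $D$ be orthogonal and $k\geq2$. For all $Y$ and $r$,
\begin{equation}
\E_{k,r}(Y)\leq\frac{rk}{2}\,\E_{2,1}(Y)\qquad\text{and}\qquad \E_{k,r}(Y)\leq\frac{r(r+1)}{2}\,\E_{k,1}(Y).
\end{equation}
In particular $\gamma_{k,r}(Y)\leq\frac12\min(k,r+1)$.
\end{proposition}

Thus the gain is still at most one for $k=2$. The reason is that the orthogonal complement of a span of $2$-sparse vectors has a basis with disjoint supports.

\subsubsection{A well-conditioned mixing matrix limits the gain}

The next bound holds for every dictionary. It applies to any pair $(X,B)$ obtained after a least-squares update of $B$, and in particular to an optimal pair.

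\begin{proposition}\label{prop:cond}
Let $D$ be arbitrary and let $X$ have $k$-sparse columns. Suppose that $B$ minimizes $\|Y-DXB^T\|_F$ for this $X$, that it has full column rank, and that $\sigma(B)\geq\sigma>0$. Then the explained energy satisfies
\begin{equation}
\|P_{DX}Y\|_F^2\leq\frac{1+\sigma}{2\sigma}\;r\,\E_{k,1}(Y).
\end{equation}
\end{proposition}

\subsection{Data with a large gain}

\subsubsection{Graphs with nearly orthogonal edges}

Let $X$ be the signed edge--vertex incidence matrix of a $k$-regular graph on $r$ vertices, and place vertex $i$ at the point $B_i$. The rows of $XB^T$ are then the $rk/2$ edge vectors of the drawing. By~\eqref{eq:trace}, the gain is close to $k/2$ if these vectors have equal length and are pairwise nearly orthogonal.

The obvious drawings fail. With orthonormal vertices, adjacent edges have correlation $1/2$. In a hypercube, adjacent edges are orthogonal, but many edges are parallel. We start from a subgraph of a hypercube in which parallel edges are far apart. We then bend the hypercube slightly, so that adjacent edges stay almost orthogonal while distant ones become almost orthogonal.

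\begin{lemma}\label{lem:graph}
Let $k\geq2$, $0<\sigma<1$ and $\mu=\sigma/(1+\sigma)$. There exist a finite simple $k$-regular graph and unit vectors $b_\omega$, indexed by its vertices, such that:
\begin{enumerate}
\item the Gram matrix of the $b_\omega$ is at least $\sigma^2I$;
\item every edge vector $b_\omega-b_{\omega'}$ has squared norm $2\sigma$;
\item the vectors of two distinct edges have inner product at most $2\sigma\mu$ in absolute value.
\end{enumerate}
\end{lemma}

This one family matches both the sparsity bound and the conditioning bound.

\begin{proposition}\label{prop:sharp}
Let $k\geq2$, $0<\sigma<1$ and $\mu=\sigma/(1+\sigma)$. There exist $r$ and an exact factorization $Y=XB^T$, with $k$-sparse columns in $X$ and an invertible $B\in\R^{r\times r}$ satisfying $\sigma(B)\geq\sigma$, such that $Y$ has $rk/2$ unit-norm rows whose pairwise inner products lie in $[-\mu,\mu]$. Consequently
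\begin{equation}\label{eq:sharp}
\gamma_{k,r}(Y)\geq\frac{k(1+\sigma)}{2(1+k\sigma)},
\qquad\text{and}\qquad
\E_{k,s}(Y)\leq s(1+sk\mu)\ \text{ for all } s .
\end{equation}
\end{proposition}

Letting $\sigma\to0$ and using Proposition~\ref{prop:upper} proves~\eqref{eq:main}. Letting $k\to\infty$ shows that the constant of Proposition~\ref{prop:cond} is optimal for every $\sigma\in(0,1)$.

\underline{Remark on rank selection}: for small $\sigma$, the optimal energy per component $\E_{k,s}(Y)/s$ stays close to $1$ over any prescribed initial range of ranks $s$. It equals $k/2$ at $s=r$. The first ranks therefore give no sign of what a larger rank achieves, even when each is solved exactly.

\subsubsection{Two components already give a gain of $3/2$}

The graphs of Lemma~\ref{lem:graph} are extremely large. Increasing returns also occur on very small data.

\begin{proposition}\label{prop:two}
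For $k\geq3$, let $Y\in\R^{(2k-1)\times2}$ have first row $(1,0)$ and all other rows $(0,k^{-1/2})$. Then $\E_{k,1}(Y)=1$ and $\E_{k,2}(Y)=3-2/k$, and the latter supremum is not attained.
\end{proposition}

The rank bound of Proposition~\ref{prop:upper} is thus sharp at $r=2$: the second component can add almost twice as much as the first. The example also explains why $\E_{k,r}$ is defined as a supremum.

\subsubsection{The gain can be polynomial in the size of the data}

One could still hope for a bound that is logarithmic in the dimensions. The next result excludes this. Its data are tensor products of three unit vectors of the plane whose directions are $60^\circ$ apart.

\begin{proposition}\label{prop:poly}
Let $\ell\geq1$, $r=2^{5\ell}$ and $k=\binom{5\ell}{\ell}$. There is an explicit matrix $Y=XB^T$ with at most $r^{1.6}$ rows, where $X$ has $k$-sparse columns with entries in $\{0,\pm1\}$ and $B\in\R^{r\times r}$ is invertible, such that
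\begin{equation}
\gamma_{k,r}(Y)\geq\frac{r^{c}}{\sqrt{1+\log_2r}},\qquad c=\tfrac12\log_2\tfrac{10}{9}>0.076 .
\end{equation}
\end{proposition}

\underline{Remark on tensors}: the columns of this $B$ are Kronecker products. Hence $Y$ is the unfolding of an order-three tensor with an exact dictionary-based canonical polyadic decomposition of rank $r$ \citep{CohenGillis,Cohen2021}. A single term of that model explains at most $\E_{k,1}(Y)$, so the same lower bound holds for the tensor model.

\section{Consequences for algorithms}\label{sec:algo}

\subsection{The approximation ratio of deflation}

Algorithm~\ref{alg:defl} is an idealized deflation. It solves each rank-one problem exactly and refits the whole mixing matrix at every step.

\begin{algorithm}[h]
\caption{Exact deflation for DLRA}\label{alg:defl}
\begin{algorithmic}
\STATE \textbf{Input:} data $Y$, sparsity $k$, rank $r$. Set $U_0=\{0\}$.
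\FOR{$t=0,\dots,r-1$}
\STATE Set $R_t=Y-P_{U_t}Y$.
\STATE Choose a $k$-sparse unit vector $X_{t+1}$ that maximizes $\|R_t^TX_{t+1}\|_2$.
\STATE Set $U_{t+1}=U_t+\Span(X_{t+1})$.
\ENDFOR
\STATE \textbf{Output:} $X$ and a least-squares factor $B$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:defl}
Let $k\geq2$.
\begin{enumerate}
\item For all $Y$ and $r$, Algorithm~\ref{alg:defl} explains at least $(1+\sqrt{k/2})^{-2}\,\E_{k,r}(Y)$.
\item For all $\epsilon>0$ and $s\geq1$, there exist $Y$ and $r$ for which it explains at most $(2/k+\epsilon)\,\E_{k,r}(Y)$. On these data, appending optimal blocks of at most $s$ columns at a time gives the same energy. Moreover, no exchange of at most $s$ columns of the output, followed by a refit of $B$, increases the energy.
\end{enumerate}
\end{proposition}

For comparison, keeping the $r$ rows of largest norm already explains $\E_{k,r}(Y)/k$. In the worst case, an exact sparse PCA solver inside a deflation loop improves on this guarantee by a factor of at most two.

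\subsection{The price of orthogonal components}

\begin{proposition}\label{prop:orth}
Let $k\geq2$. For all $Y$ and $r$, a greedy choice of pairs of rows gives $r$ disjointly supported $2$-sparse columns that explain at least $\E_{k,r}(Y)/(k/2+2)$. Consequently, the worst-case ratio of $\E_{k,r}(Y)$ to the best energy explained by $r$ orthogonal $k$-sparse columns lies in $[k/2,\;k/2+2]$. The same holds for disjoint supports.
\end{proposition}

\section{Conclusions and open questions}

Even with an orthogonal dictionary, the components of a DLRA can cooperate so as to explain $k/2$ times more than rank-one fits suggest, and no more than that. The effect needs an ill-conditioned mixing matrix, in the proportion given exactly by Proposition~\ref{prop:cond}. It determines the worst case of deflation and of orthogonality constraints.

Two questions remain. First, the largest gain at rank $r$ is only located between $r^{0.076-o(1)}$ and $(r+1)/2$, and we do not know the smallest rank at which a gain of order $k$ occurs. Second, Proposition~\ref{prop:defl} concerns greedy and local methods, and it is not a complexity lower bound. For fixed $k$, we do not know whether a polynomial-time algorithm can guarantee a fraction of $\E_{k,r}(Y)$ much larger than $1/k$.

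\appendix

\section{Proofs}

\subsection{A lemma on vectors with two or three nonzero entries}

\begin{lemma}\label{lem:23}
Let $V\subseteq\R^d$ be spanned by $p$ vectors that are $2$-sparse and $q$ vectors that are $3$-sparse. Then $\tr(P_VC)\leq(p+\frac32q)\,\E_{2,1}(Y)$, where $C=YY^T$.
\end{lemma}

\begin{proof}
If $\E_{2,1}(Y)=0$ then $Y=0$, so we may scale to $\E_{2,1}(Y)=1$.

\emph{Step 1: a bound from vectors orthogonal to $V$.} Put $\delta_a=1-C_{aa}\geq0$ and $\delta=\sum_a\delta_a$. By~\eqref{eq:trace}, every $2\times2$ principal submatrix of $I-C$ is positive semidefinite, so $|(I-C)_{ab}|\leq\sqrt{\delta_a\delta_b}$. For a unit vector $z$, Cauchy--Schwarz gives
\begin{equation}\label{eq:deficit}
1-z^TCz\leq\Big(\sum_a|z_a|\sqrt{\delta_a}\Big)^2\leq\sum_{a\in\Supp(z)}\delta_a .
\end{equation}
Call \emph{packing} a family of unit vectors $z_j\in V^\perp$ with weights $c_j\geq0$ such that, for each coordinate $a$, the weights of the $z_j$ whose support contains $a$ sum to at most one. Let $Q=\sum_jc_jz_jz_j^T$. For every $u$,
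\[
u^TQu\leq\sum_jc_j\sum_{a\in\Supp(z_j)}u_a^2\leq\|u\|_2^2 .
\]
The range of $Q$ lies in $V^\perp$, so $Q\preceq I-P_V$. By~\eqref{eq:deficit}, $\tr(QC)\geq\sum_jc_j-\delta$. Since $\tr C=d-\delta$,
\begin{equation}\label{eq:packing}
\tr(P_VC)\leq\tr C-\tr(QC)\leq d-\sum_jc_j .
\end{equation}

\emph{Step 2: the $2$-sparse generators.} Let $W$ be their span. We claim that $W^\perp$ has a basis $w_1,\dots,w_M$ with pairwise disjoint supports. Start from the canonical basis and add the generators one by one. A new generator is orthogonal to all but at most two of the current basis vectors. If there is one exception, delete it. If there are two, replace them by a nonzero combination of them that is orthogonal to the generator. This proves the claim, and $M\geq d-p$.

\emph{Step 3: the $3$-sparse generators.} Choose a coordinate $a_l\in\Supp(w_l)$ for each $l$. Replace each $3$-sparse generator $x$ by
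\[
x'=\sum_{l=1}^M\frac{\langle x,w_l\rangle}{(w_l)_{a_l}}\,e_{a_l}.
\]
The difference $x-x'$ is orthogonal to every $w_l$, so it lies in $W$ and $V$ is unchanged. The support of $x$ meets at most three of the $\Supp(w_l)$, so $x'$ is $3$-sparse.

We now argue by induction on $q$. If some $x'$ is $2$-sparse, apply the induction hypothesis with $(p+1,q-1)$.

Suppose next that two of the vectors $x'$ have a common coordinate $a$ in their supports. Replace them by $e_a$ and by the two $2$-sparse vectors obtained by setting coordinate $a$ to zero. The span can only grow, so $\tr(P_VC)$ does not decrease. The induction hypothesis applies with $(p+3,q-2)$, which has the same value of $p+\frac32q$.

In the remaining case, which includes $q=0$, the vectors $x'$ define $q$ pairwise disjoint triples of indices $l$. Each $x'$ is orthogonal to every $w_l$ outside its own triple. We build a packing as follows.
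\begin{itemize}
\item For each of the $M-3q$ indices in no triple, take $w_l/\|w_l\|_2$ with weight $1$.
\item For each $x'$ and each of the three pairs $\{l,l'\}$ in its triple, take a unit vector of the plane $\Span(w_l,w_{l'})$ orthogonal to $x'$, with weight $\frac12$.
\end{itemize}
These vectors lie in $V^\perp$, and each coordinate receives weight at most one. The total weight is $M-\frac32q\geq d-p-\frac32q$, and~\eqref{eq:packing} concludes.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

If $k$ is even, write each column of $X$ as a sum of $k/2$ vectors that are $2$-sparse. If $k$ is odd, write it as a sum of $(k-3)/2$ such vectors and one $3$-sparse vector. The pieces span a space that contains the columns of $X$, and in both cases $p+\frac32q=rk/2$. Lemma~\ref{lem:23} gives the first inequality.

For the second, extract a basis $x_1,\dots,x_s$ of the column space of $X$ from its columns, so that $s\leq r$. A unit vector $v\in\Span(x_1,\dots,x_i)$ is $ik$-sparse. It is therefore a sum of $i$ disjointly supported $k$-sparse vectors $v_j$, and
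\[
\|Y^Tv\|_2\leq\sqrt{\E_{k,1}(Y)}\,\sum_{j=1}^i\|v_j\|_2\leq\sqrt{i\,\E_{k,1}(Y)} .
\]
By the Courant--Fischer theorem, the $i$-th smallest eigenvalue of the compression of $C$ to the column space of $X$ is at most $i\,\E_{k,1}(Y)$. Summing over $i\leq s$ gives the claim.

The bound on the gain follows because $\E_{2,1}(Y)\leq\E_{k,1}(Y)$. \qed

\subsection{Proof of Proposition~\ref{prop:cond}}

Let $A=DX$. Delete the zero columns of $A$ together with the matching columns of $B$. Rescale the remaining ones so that $A$ has unit columns and $AB^T$ is unchanged. Neither operation decreases $\sigma(B)$.

Put $M=A^TA$ and $G=B^TB$, and let $\Delta$ be the diagonal part of $G$. Then $M$ has unit diagonal and $G\succeq\sigma^2\Delta$. Optimality of $B$ gives $AB^T=P_AY$ and $A^TY=MB^T$. Hence
\[
\|P_AY\|_F^2=\tr(MG),\qquad \tr(M^2G)=\sum_i\|Y^TA_i\|_2^2\leq r\,\E_{k,1}(Y).
\]
Let $\mu=\sigma/(1+\sigma)$, so that $\sigma(1-\mu)=\mu$. The matrix $(M-\mu I)^2$ is positive semidefinite, and its diagonal entries are at least $(1-\mu)^2$. Therefore
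\[
\tr\big((M-\mu I)^2G\big)\geq\sigma^2\tr\big((M-\mu I)^2\Delta\big)\geq\mu^2\tr G .
\]
Expanding the left-hand side gives $\tr(M^2G)\geq2\mu\tr(MG)$, which proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:graph}}

\emph{The graph.} Choose $g\geq3$ such that $2(1-\mu)^{g-1}\leq\mu$. By \citet{ErdosSachs}, there is a finite simple $k$-regular graph $H$ with no cycle of length less than $g$. Let $F$ be its edge set and fix a vertex $o$.

Identify subsets of $F$ with words $\omega\in\{0,1\}^F$, added modulo two. Let $\partial\omega$ be the indicator of the vertices that have odd degree in $\omega$. Say that $\omega$ \emph{lies over} the vertex $v$ if $\partial\omega=1_o+1_v$ modulo two. A word lies over at most one vertex, and the zero word lies over $o$. Let $\Omega$ be the set of words that lie over some vertex.

If $\omega$ lies over $v$ and $f=\{v,v'\}\in F$, then $\omega+1_f$ lies over $v'$. Join these two words by an edge, said to have \emph{direction} $f$. This defines a simple $k$-regular graph $\Gamma$ on $\Omega$.

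Encode an edge of $\Gamma$ with direction $f$ by the word $\nu\in\{0,1,*\}^F$ that has a star at $f$ and agrees with both endpoints elsewhere. Consider two distinct edges with the same direction $f=\{v,v'\}$, and let $\omega\neq\omega'$ be their endpoints over $v$. The edge set $\omega+\omega'$ is nonempty and all its degrees are even. It thus contains a cycle of $H$ and has at least $g$ elements. So the words of the two edges differ in at least $g-1$ positions.

\emph{Bending the hypercube.} Take unit vectors $u_0,u_1\in\R^2$ with $\langle u_0,u_1\rangle=1-\mu$, and set $u_*=u_0-u_1$. Then
\[
\|u_*\|_2^2=2\mu,\qquad\langle u_*,u_0\rangle=\mu,\qquad\langle u_*,u_1\rangle=-\mu .
\]
For a word $\nu\in\{0,1,*\}^F$, let $u_\nu=\bigotimes_{f\in F}u_{\nu_f}$. Vertices give unit vectors $u_\omega$. An edge $\{\omega,\omega'\}$ with word $\nu$ satisfies $u_\omega-u_{\omega'}=\pm u_\nu$ and $\|u_\nu\|_2^2=2\mu$.

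For distinct edges $\nu$ and $\nu'$, the inner product $\langle u_\nu,u_{\nu'}\rangle$ is a product over positions. If the directions differ, two factors equal $\pm\mu$ and the others lie in $[0,1]$. If the directions coincide, the product is nonnegative and at most $2\mu(1-\mu)^{g-1}$. In both cases
\begin{equation}\label{eq:mu2}
|\langle u_\nu,u_{\nu'}\rangle|\leq\mu^2 .
\end{equation}

\emph{The vectors.} With orthonormal vectors $(e_\omega)_{\omega\in\Omega}$, define the concatenation
\[
b_\omega=\big(\sigma e_\omega,\ \sqrt{1-\sigma^2}\,u_\omega\big).
\]
These are unit vectors, and their Gram matrix is at least $\sigma^2I$. An edge vector has squared norm $2\sigma^2+2(1-\sigma^2)\mu=2\sigma$. Two distinct edges share at most one vertex. By~\eqref{eq:mu2}, the inner product of their vectors is therefore bounded in absolute value by
\[
\sigma^2+(1-\sigma^2)\mu^2=\frac{2\sigma^2}{1+\sigma}=2\sigma\mu .
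\]
This proves the three properties. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Take the graph of Lemma~\ref{lem:graph} and let $r$ be its number of vertices. The $b_\omega$ are linearly independent, so after an isometry they form the columns of an invertible $B\in\R^{r\times r}$ with $\sigma(B)\geq\sigma$. Orient the edges arbitrarily. Let $X$ be the signed edge--vertex incidence matrix divided by $\sqrt{2\sigma}$. Its columns are $k$-sparse, and the rows of $Y=XB^T$ are the $rk/2$ normalized edge vectors. Thus $\E_{k,r}(Y)=\|Y\|_F^2=rk/2$.

The matrix $C=YY^T$ has unit diagonal and off-diagonal entries in $[-\mu,\mu]$. By Gershgorin's theorem,
\begin{equation}\label{eq:gersh}
\lambda_{\max}(C_{SS})\leq1+(|S|-1)\mu .
\end{equation}
In particular $\E_{k,1}(Y)\leq1+(k-1)\mu=(1+k\sigma)/(1+\sigma)$, which gives the bound on the gain. Finally, $s$ columns that are $k$-sparse span a space of dimension at most $s$ supported on at most $sk$ coordinates. So~\eqref{eq:gersh} also gives the second bound in~\eqref{eq:sharp}. \qed

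\subsection{Proof of Proposition~\ref{prop:two}}

The matrix $C$ is block diagonal. One block is the scalar $1$, and the other has size $2k-2$ with all entries equal to $1/k$. Hence $\E_{k,1}(Y)=1$ and $\|Y\|_F^2=3-2/k$.

Split the last $2k-2$ coordinates into two halves with indicators $v$ and $v'$. The vectors $X_1=e_1+\epsilon v$ and $X_2=e_1-\epsilon v'$ are $k$-sparse. Their difference is proportional to the second column of $Y$, and $X_1$ tends to the first column as $\epsilon\to0$. So $\E_{k,2}(Y)=\|Y\|_F^2$.

If the supremum were attained, the two-dimensional column space of $Y$ would be spanned by $k$-sparse vectors. Since $2k-2>k$, its only $k$-sparse vectors are the multiples of $e_1$. \qed

\subsection{Proof of Proposition~\ref{prop:poly}}

Let $N=5\ell$. Take unit vectors $u_0,u_1\in\R^2$ with inner product $1/2$. Then $u_*=u_0-u_1$ is also a unit vector. For $\nu\in\{0,1,*\}^N$, let $u_\nu=\bigotimes_iu_{\nu_i}$.

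\emph{A fourth-moment bound.} We claim that for all $b\in(\R^2)^{\otimes N}$,
\begin{equation}\label{eq:fourth}
\sum_{\nu\in\{0,1,*\}^N}\langle u_\nu,b\rangle^4\leq(9/8)^N\|b\|_2^4 .
\end{equation}
We prove this for every $N\geq1$ by the classical tensorization argument for hypercontractive inequalities \citep{Bonami}. For $N=1$ equality holds, because the three directions are $60^\circ$ apart and $\sum_{j=0}^2\cos^4(\theta+j\pi/3)=9/8$.

For $N>1$, write $b=e_1\otimes b_1+e_2\otimes b_2$. For a word $\nu'$ of length $N-1$, put $\alpha_{\nu'}=\langle u_{\nu'},b_1\rangle$ and $\beta_{\nu'}=\langle u_{\nu'},b_2\rangle$. Summing over the first letter shows that the left-hand side of~\eqref{eq:fourth} equals $\frac98\sum_{\nu'}(\alpha_{\nu'}^2+\beta_{\nu'}^2)^2$. By the triangle inequality and the induction hypothesis,
\[
\Big(\sum_{\nu'}(\alpha_{\nu'}^2+\beta_{\nu'}^2)^2\Big)^{1/2}
\leq\Big(\sum_{\nu'}\alpha_{\nu'}^4\Big)^{1/2}+\Big(\sum_{\nu'}\beta_{\nu'}^4\Big)^{1/2}
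\leq(9/8)^{(N-1)/2}\|b\|_2^2 .
\]
This proves~\eqref{eq:fourth}.

\emph{The data.} The rows of $Y$ are the unit vectors $u_\nu$ for the words $\nu$ with exactly $\ell$ stars. There are $d=k\,2^{N-\ell}\leq3^N\leq r^{1.6}$ of them. Let $B=[u_0,u_1]^{\otimes N}$. It is invertible, and its columns are the $u_\omega$ for $\omega\in\{0,1\}^N$.

Expanding each $u_*$ writes $u_\nu$ as a signed sum of the $u_\omega$ over the words $\omega$ that agree with $\nu$ outside its stars. A given $\omega$ occurs in exactly $\binom N\ell=k$ of these sums. So $Y=XB^T$ with $X$ as stated, and $\E_{k,r}(Y)=d$.

\emph{The gain.} For a set $S$ of at most $k$ rows and a unit vector $b$, Cauchy--Schwarz and~\eqref{eq:fourth} give
\[
\sum_{\nu\in S}\langle u_\nu,b\rangle^2\leq\sqrt k\,(9/8)^{N/2}.
\]
By~\eqref{eq:trace}, the right-hand side bounds $\E_{k,1}(Y)$. Hence
\[
\gamma_{k,r}(Y)^2\geq\binom N\ell4^{-\ell}\,(8/9)^N .
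\]
The $N+1$ numbers $\binom Nj4^{-j}$ sum to $(5/4)^N$. The ratio of term $j+1$ to term $j$ is $(N-j)/(4j+4)$, which is at least one exactly when $j\leq\ell-1$. The term $j=\ell$ is therefore the largest, and
\[
\gamma_{k,r}(Y)^2\geq\frac{(10/9)^N}{N+1}.
\]
Since $N=\log_2r$, this is the stated bound. \qed

\subsection{Proof of Proposition~\ref{prop:defl}}

\emph{Part 1.} Let $\phi_t=\|P_{U_t}Y\|_F^2$ and $\phi^*=\E_{k,r}(Y)$, so that $\phi_t\leq\phi_r\leq\phi^*$. Put $z=(I-P_{U_t})X_{t+1}$. Then $\|z\|_2\leq1$ and $Y^Tz=R_t^TX_{t+1}$. If $z\neq0$,
\[
\phi_{t+1}-\phi_t=\frac{\|Y^Tz\|_2^2}{\|z\|_2^2}\geq\E_{k,1}(R_t).
\]
If $z=0$, both $\phi_{t+1}-\phi_t$ and $\E_{k,1}(R_t)$ vanish.

For any code matrix $X'$, the triangle inequality gives $\|P_{X'}Y\|_F\leq\|P_{X'}R_t\|_F+\sqrt{\phi_t}$. Hence $\E_{k,r}(R_t)\geq(\sqrt{\phi^*}-\sqrt{\phi_r})^2$. Proposition~\ref{prop:upper}, applied to $R_t$, yields
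\[
\phi_{t+1}-\phi_t\geq\frac{2}{rk}\big(\sqrt{\phi^*}-\sqrt{\phi_r}\big)^2 .
\]
Summing over $t<r$ gives $\sqrt{k\phi_r/2}\geq\sqrt{\phi^*}-\sqrt{\phi_r}$, which is the claim.

\emph{Part 2.} Take $Y_0$ and $r$ from Proposition~\ref{prop:sharp}, with $\sigma$ so small that $sk\mu<\epsilon$. Choose
\[
1+\epsilon\geq\tau_1>\dots>\tau_r>1+sk\mu .
\]
Let $Y$ be block diagonal with blocks $Y_0$ and $\Diag(\sqrt{\tau_1},\dots,\sqrt{\tau_r})$. Let $L$ be the set of its last $r$ rows. Then $\E_{k,r}(Y)\geq rk/2$.

Let $J\subseteq L$ and $1\leq s'\leq\min(s,r-|J|)$. Appending $s'$ vectors that are $k$-sparse to $\R^J$ gives a space $\R^J\oplus V$. Here $\dim V\leq s'$, and $V$ is supported on $S\cup(L\setminus J)$ for some set $S$ of at most $sk$ rows of $Y_0$. The corresponding principal submatrix of $YY^T$ is block diagonal. By~\eqref{eq:gersh}, its $s'$ largest eigenvalues are the $s'$ largest $\tau_i$ outside $J$, and they strictly exceed all its other eigenvalues. By Ky Fan's maximum principle, the added energy is at most their sum, with equality only if $V$ is spanned by the corresponding coordinate vectors.

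It follows by induction that appending optimal blocks selects the coordinates of $L$ in order. The same is true of Algorithm~\ref{alg:defl}: when $U_t=\R^J$, the residual is $Y$ with the rows in $J$ set to zero, and the case $s'=1$ applies. The explained energy is
\[
\sum_i\tau_i\leq(1+\epsilon)r\leq(2/k+\epsilon)\,\E_{k,r}(Y).
\]
For an exchange of $s'\leq s$ columns, let $J$ index the columns that are kept. The $\tau_i$ outside $J$ are exactly those that were removed, so the energy cannot increase. \qed

\subsection{Proof of Proposition~\ref{prop:orth}}

For $t=1,\dots,r$, choose a set $S_t$ of at most two unused rows that maximizes $g_t=\lambda_{\max}(C_{S_tS_t})$. Take a leading eigenvector, padded with zeros, as column $t$. If no row is left, take $S_t=\emptyset$, $g_t=0$ and a zero column. These columns have disjoint supports and explain $\phi=\sum_tg_t$. The sequence $g_t$ is nonincreasing.

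Let $T=\bigcup_tS_t$, and let $Z$ be $Y$ with the rows in $T$ set to zero. Then
\[
\|Y_{T\cdot}\|_F^2\leq2\phi,\qquad\E_{2,1}(Z)\leq g_r\leq\phi/r .
\]
Given any code matrix $X$, let $X'$ be $X$ with the rows in $T$ set to zero. The columns of $X$ lie in the orthogonal sum of $\R^T$ and the column space of $X'$. By Proposition~\ref{prop:upper},
\[
\|P_XY\|_F^2\leq\|Y_{T\cdot}\|_F^2+\|P_{X'}Z\|_F^2\leq2\phi+\frac{rk}{2}\cdot\frac{\phi}{r}=\Big(\frac k2+2\Big)\phi .
\]
This proves the guarantee, and with it the upper bound on both ratios.

Conversely, orthogonal columns, and in particular disjointly supported ones, explain at most $r\,\E_{k,1}(Y)$ by~\eqref{eq:cross}. Both worst-case ratios are therefore at least the supremum of the gain, which is $k/2$ by~\eqref{eq:main}. \qed

\end{document}
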